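\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{microtype,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\title{\textbf{Tight Thresholds for Explicit \(k\)-Submodular Maximization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that \(\frac{k}{2k-1}\) remains the optimal ratio for maximizing a
monotone \(k\)-submodular function when the function is a polynomial of
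constant degree whose coefficients are given in the input. The assumption is
that, for some \(\gamma>0\), 3SAT has no randomized algorithm running in time
\(2^{O(n^\gamma)}\). The proof is a general transfer from value oracles to
constant-degree polynomials. It applies to every symmetry-gap lower bound, and
shows in particular that \(1/2\) is optimal for unconstrained submodular
maximization of such polynomials. We also show that \(\frac{k}{2k-1}\) is not
the non-monotone threshold for \(k=3\): no ratio above \(221/378<3/5\) is
achievable, in the explicit model or, unconditionally, in the oracle model.
\end{abstract}

\section{Introduction}
Let \(U\) be a finite ground set and \([k]=\{1,\ldots,k\}\). An
\emph{assignment} is a vector \(\x\in\{0,1,\ldots,k\}^U\), where label \(0\)
marks an unused element. Two operations act coordinatewise on assignments.
For every label \(i\), put \(i\sqcap i=i\sqcup i=i\sqcup0=0\sqcup i=i\); all
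other values of \(\sqcap\) and \(\sqcup\) are \(0\). A function \(f\) is
\emph{\(k\)-submodular} if
\begin{equation}\label{eq:ksub}
 f(\x)+f(\y)\ge f(\x\sqcap\y)+f(\x\sqcup\y)\qquad\text{for all }\x,\y.
\end{equation}
The case \(k=1\) is ordinary submodularity. If \(\x_u=0\), let
\(\Delta_{u,i}f(\x)\) be the change in \(f\) when \(u\) receives label \(i\).
We call \(f\) \emph{monotone} if these marginals are nonnegative,
\emph{orthant submodular} if they never increase when other unused elements
receive labels, and \emph{pairwise monotone} if
\(\Delta_{u,i}f+\Delta_{u,j}f\ge0\) for distinct \(i,j\in[k]\). The last two
properties together are equivalent to~\eqref{eq:ksub}~\cite{wz}.
An \(\alpha\)-approximation returns a feasible assignment whose expected value
is at least \(\alpha\) times the maximum \(\OPT(f)\).

For nonnegative monotone functions, Iwata, Tanigawa, and Yoshida~\cite{ity}
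achieve the ratio \(k/(2k-1)\), and Chen~\cite{chen} recently proved that any
larger ratio needs exponentially many value queries. That bound does not
constrain an algorithm that can read a description of \(f\). Indeed, the formula
for Chen's hard function displays its maximizer.

We consider a completely explicit description. A function \emph{of degree
\(d\)} is given as a sum
\[
 f(\x)=\sum_{S\subseteq U,\ |S|\le d}f_S(\x|_S),
\]
where each \(f_S\) is a table of rational numbers. Equivalently, the input lists
the coefficients of a polynomial of degree at most \(d\) in the indicators
\(\one[\x_u=i]\). Such access can help: cut functions have degree two, and
semidefinite programming approximates Max-Cut far better than the oracle
threshold \(1/2\). We show that the advantage disappears as the constant \(d\)
grows. Our assumption is the following consequence of the randomized
Exponential Time Hypothesis.
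\begin{quote}
\textbf{(H)} For some \(\gamma>0\), no bounded-error randomized algorithm
decides 3SAT on formulas of length \(n\) in time \(2^{O(n^\gamma)}\).
\end{quote}

\begin{theorem}\label{thm:main}
Assume \textup{(H)}. For every \(k\ge2\) and \(\varepsilon>0\) there is a
constant \(d\) such that no randomized polynomial-time algorithm is a
\((k/(2k-1)+\varepsilon)\)-approximation for nonnegative monotone
\(k\)-submodular functions of degree \(d\).
\end{theorem}

This is tight by~\cite{ity}. For \(k\ge5\) it is tight for non-monotone
functions too, by the algorithm of Aggarwal~\cite{aggarwal}.

The proof covers Vondr\'ak's symmetry-gap framework~\cite{vondrak} as well.
Let \(f_0\) be a nonnegative submodular function on a finite set \(X\), invariant
under a permutation group \(G\), and let \(F\) be its multilinear extension.
For \(y\in\R^X\), write \(\bar y\) for the average of \(\pi(y)\) over \(\pi\in G\).
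The instance \(\max\{f_0(S):S\in\mathcal F\}\) is \emph{strongly symmetric} if
membership of \(S\) in \(\mathcal F\) depends only on \(\overline{\one_S}\).
With \(\mathcal P=\operatorname{conv}\{\one_S:S\in\mathcal F\}\), its
\emph{symmetry gap} is
\(\max_{y\in\mathcal P}F(\bar y)/\max_{y\in\mathcal P}F(y)\).
A \emph{refinement} of \(\mathcal F\) has a ground set \(V\times X\). A subset is
feasible in it if the average of its \(|V|\) slices, viewed as vectors in
\(\{0,1\}^X\), lies in \(\mathcal P\).

\begin{theorem}\label{thm:gap}
Assume \textup{(H)}, and fix a strongly symmetric instance with symmetry gap
\(\rho\). For every \(\varepsilon>0\) there is a constant \(d\) such that no
randomized polynomial-time algorithm is a \((\rho+\varepsilon)\)-approximation
for nonnegative submodular functions of degree \(d\) over refinements of
\(\mathcal F\). If \(f_0\) is monotone, this holds for monotone functions.
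\end{theorem}

The cut function of a single edge has \(\rho=1/2\). Thus the double greedy
algorithm~\cite{bfns} is optimal for unconstrained maximization even over
polynomials of constant degree. The symmetry-gap bounds for a matroid
constraint~\cite{ov,fk} transfer in the same way.

Our last result concerns one of the two cases, \(k=3\) and \(k=4\), in which the
non-monotone oracle threshold is unknown. For \(k=3\), Oshima~\cite{oshima}
achieves \((\sqrt{17}-3)/2\approx0.5616\), and Chen's bound is \(3/5\).
We show that the non-monotone problem is strictly harder than the monotone one.

\begin{theorem}\label{thm:three}
Let \(\alpha=221/378\approx0.5847\). For every \(\varepsilon>0\), a randomized
\((\alpha+\varepsilon)\)-approximation for nonnegative \(3\)-submodular
functions needs exponentially many value queries. Under \textup{(H)}, there is
a constant \(d\) for which this ratio is not achievable in randomized polynomial
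time on functions of degree \(d\).
\end{theorem}

Like Dobzinski and Vondr\'ak~\cite{dv}, we replace the hidden labeling of an
oracle lower bound by an encoding of the unique solution of a formula. We then
take \(f\) to be the expected output of an estimator that reads only constantly
many labels. The difficulty is that an approximation to a submodular function
need not be submodular. Our main new step is to make the error of the estimator
much smaller than the inverse square of its number of queries, \emph{even after
conditioning on the positions of any two queries}. A negligible quadratic term
then restores every inequality~\eqref{eq:ksub} exactly.

The results have three limitations. The reduction takes subexponential time, so
it needs (H) rather than \(\mathrm{NP}\ne\mathrm{RP}\). The sum \(f\) is
\(k\)-submodular, but the individual tables \(f_S\) need not be. Finally, we do
not determine the non-monotone thresholds for \(k=3,4\).

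\paragraph{Related work.}
The closest result is that of Dobzinski and Vondr\'ak~\cite{dv}. They transfer
symmetry-gap bounds to succinctly represented functions, assuming only
\(\mathrm{NP}\ne\mathrm{RP}\). Evaluating their functions requires list decoding
the entire argument, and no degree bound is obtained. For unconstrained
submodular maximization at constant degree, the hardness bounds known to us are
\(3/4\), by Feige, Mirrokni, and Vondr\'ak~\cite{fmv}, and \(0.695\), by
Austrin~\cite{austrin} through a reduction from Unique Games. In both, each table
is submodular. Feige's theorem on coverage~\cite{feige} gives a tight explicit
bound for monotone functions under a cardinality constraint.

Our coding tools come from the theory of probabilistically checkable proofs:
the tensor-square encoding of quadratic equations~\cite{almss}, the long
code~\cite{bgs}, low-degree testing~\cite{rs}, and list decoding along lines
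through an advice point~\cite{stv}. Direct constructions of constant-query
proofs of length \(2^{n^\gamma}\) also appear in~\cite{abssw}. The function behind
Theorem~\ref{thm:three} borrows the one-sided cutoff of~\cite{chen}.

\section{Construction and proof}
\paragraph{Overview.}
We encode the unique solution of a formula as a polynomial that a local test
distinguishes from all other polynomials of low degree. This yields a hidden
word \(\sigma\), each symbol of which can be decoded with constantly many queries
to any assignment correlated with \(\sigma\). The explicit function samples
\(r\) positions, decodes their hidden symbols, and evaluates an oracle-hard
function of size \(r\). If the assignment is not correlated with \(\sigma\),
decoding may fail, but then the hidden symbols almost never affect the value.
We prove the transfer first and construct the function for three labels last.

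\paragraph{The witness polynomial.}
Throughout, \(\varphi\) is a 3CNF formula of length \(n\). We call it
\emph{unique} if it has exactly one satisfying assignment. The degree of a
polynomial map is the largest total degree of its components.

\begin{lemma}\label{lem:witness}
For every \(\gamma>0\) there is an integer \(D\) with the following property.
Fix a prime \(p>6D\) and let \(\F=\F_p\). From \(\varphi\) one can compute in
polynomial time a dimension \(M=O(n^\gamma)\), tending to infinity with \(n\), and
a nonadaptive test for maps \(\F^M\to\F^2\). The test uses \(O(M)\) random field
elements and \(O(1)\) evaluations. If \(\varphi\) is unique, one map \(P\) of
degree at most \(D\) always passes, every other such map passes with probability
at most \(1/2\), and the satisfying assignment can be read from the values
of \(P\).
\end{lemma}
\begin{proof}
We first express \(\varphi\) by homogeneous quadratic equations and the
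normalization \(w_0=1\). For each Boolean variable impose \(w_j^2=w_jw_0\).
For a clause \(C\), let \(l_1,l_2,l_3\) be the linear forms, each of type \(w_j\)
or \(w_0-w_j\), that equal \(1\) when the respective literals are false.
Introduce \(w_C\) and impose \(w_Cw_0=l_1l_2\) and \(w_Cl_3=0\).
Normalized solutions correspond bijectively to satisfying assignments.

Let \(s=\lceil2/\gamma\rceil\), and let \(m\ge2\) be least with \(m^s>3n\).
Pad with variables satisfying \(w_jw_0=0\) and with trivial equations, so that
variables are indexed by \([m]^s\) and equations by \([m]^{s+1}\).
The system becomes
\begin{equation}\label{eq:system}
 \sum_{J\in[m]^{2s}}A_{i,J}(w\otimes w)_J=0\qquad(i\in[m]^{s+1}).
\end{equation}
For a tuple \(b=(b_1,\ldots,b_t)\) of vectors in \(\F^m\) and \(j\in[m]^t\), write
\(b^j=b_1(j_1)\cdots b_t(j_t)\). The polynomial
\(A(u,a)=\sum_{i,J}A_{i,J}u^ia^J\) is computable from \(\varphi\).
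For the normalized solution \(w\) and matrices
\(Y_1,\ldots,Y_{2s}\in\F^{m\times m}\), define
\begin{equation}\label{eq:WZ}
 W(b)=\sum_jw_jb^j,\qquad
 Z(u,Y)=\sum_{i,J,J'}A_{i,J}(w\otimes w)_{J'}\,u^i\prod_{t=1}^{2s}Y_t(J_t,J'_t).
\end{equation}
Put \(P(b,u,Y)=(W(b),Z(u,Y))\). This map has degree at most \(D=3s+1\) and
\(M=O(m^2)=O(n^\gamma)\) variables. It satisfies the following identities.
\begin{enumerate}
\item The first component does not depend on \((u,Y)\), and the second does not
 depend on \(b\). Both \(W\) and \(Z\) are linear in each of their vector or
 matrix arguments.
\item \(W=1\) at the tuple of unit vectors that selects \(w_0\).
\item \(Z(u,a_1b_1^{\mathsf T},\ldots,a_{2s}b_{2s}^{\mathsf T})
 =A(u,a)\,W(b_1,\ldots,b_s)\,W(b_{s+1},\ldots,b_{2s})\).
\item \(Z(u,I,\ldots,I)=0\).
\end{enumerate}
No other map satisfies them. Indeed, by the first identity, the first component
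has the form~\eqref{eq:WZ} for some vector \(w'\). Rank-one matrices span
\(\F^{m\times m}\), so the first and third identities force the second component
to have the form~\eqref{eq:WZ} with the same \(w'\). The second and fourth then
say that \(w'\) is a normalized solution of~\eqref{eq:system}.

The test checks each identity at uniformly random values of its variables.
Linearity of a function \(L\) in one argument is checked in the form
\(L(v+\lambda v')=L(v)+\lambda L(v')\). There are \(O(s)\) identities. For a map
of degree at most \(D\), each of them has degree at most \(3D<p/2\). By the
Schwartz--Zippel lemma, a false identity is detected with probability at least
\(1/2\).
\end{proof}

\paragraph{The local decoder.}
Let \(\Omega\) and \(\Sigma\) be finite alphabets with \(|\Omega|\ge2\).
For \(\sigma\in\Omega^V\) and \(\x\in\Sigma^V\), define the \emph{agreement}
\[
 \agr_\sigma(\x)=\max_{\kappa:\Sigma\to\Omega}\ \Prob_{e\in V}[\kappa(\x_e)=\sigma_e].
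\]

\begin{lemma}\label{lem:decoder}
Fix \(\Omega,\Sigma\) and \(\delta,\gamma\in(0,1)\). There are a constant \(Q\) and
an algorithm that, in time \(2^{O(n^\gamma)}\), constructs from \(\varphi\) a set
\(V\), with \(|V|\to\infty\) as \(n\to\infty\), and a decoder. The decoder takes
\(e\in V\) and a uniform seed from a set of size \(2^{O(n^\gamma)}\). It reads
\(\x\in\Sigma^V\) at \(Q\) positions determined by \(e\) and the seed, and returns
an element of \(\Omega\cup\{\bot\}\).

If \(\varphi\) is unique, there is a word \(\sigma\in\Omega^V\), from which the
satisfying assignment can be read, such that for every \(\x\) and every \(e\):
\begin{enumerate}
\item[\textup{(a)}] the output lies in \(\{\sigma_e,\bot\}\) with probability at
 least \(9/10\);
\item[\textup{(b)}] if \(\agr_\sigma(\x)\ge1/|\Omega|+\delta\), the output is
 \(\sigma_e\) with probability at least \(9/10\).
\end{enumerate}
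\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:witness} with a large constant prime \(p\), to be chosen
below. Let \(V\) consist of all pairs \((y,\psi)\) with \(y\in\F^M\) and
\(\psi:\F^2\to\Omega\), and set \(\sigma_{(y,\psi)}=\psi(P(y))\).
This word determines \(P\).

\emph{Lists at points.} Let \(L(y)\) contain those \(a\in\F^2\) for which some
\(\kappa\) satisfies
\[
 \Prob_\psi[\kappa(\x_{(y,\psi)})=\psi(a)]-\frac1{|\Omega|}\ge\frac\delta2.
\]
The left side is the inner product of the \(\R^\Omega\)-valued functions
\(\psi\mapsto\one_{\{\kappa(\x_{(y,\psi)})\}}\) and
\(\psi\mapsto\one_{\{\psi(a)\}}-\one_\Omega/|\Omega|\). The first has norm \(1\).
Those of the second kind have norm at most \(1\) and are orthogonal for distinct
\(a\). Bessel's inequality gives
\(|L(y)|\le\ell:=4|\Omega|^{|\Sigma|}/\delta^2\), a bound independent of \(p\).
Under the hypothesis of (b), averaging shows that \(P(y)\in L(y)\) for at least a
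\(\delta/2\) fraction of the points \(y\).

\emph{Lists on lines.} A \emph{candidate} for \((z,y)\in\F^M\times\F^M\) is a map
\(\pi:\F\to\F^2\) of degree at most \(D\) with \(\pi(t)\in L(z+t(y-z))\) for at
least \(\delta p/4\) values of \(t\). Let \(B=\lceil8\ell/\delta\rceil\) and take
\(p>B^2D\). There are fewer than \(B\) candidates. Otherwise the graphs of \(B\)
of them would cover at least \(B\delta p/4-B^2D/2>\ell p\) of the pairs \((t,a)\)
with \(a\in L(z+t(y-z))\). Define \(R_{z,a}(y)=\pi(1)\) if exactly one candidate
\(\pi\) has \(\pi(0)=a\), and \(R_{z,a}(y)=0\) otherwise. Evaluating \(R_{z,a}\)
takes constantly many nonadaptive queries to \(\x\).

Under the hypothesis of (b), independent uniform \(z,y\) satisfy
\begin{equation}\label{eq:line}
 \Prob[R_{z,P(z)}(y)\ne P(y)]\le\frac{16}{\delta^2p}+\frac{BD}p.
\end{equation}
To see this, note that the points \(z+t(y-z)\) are uniform and pairwise
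independent. By Chebyshev's inequality, the first term bounds the probability
that the restriction of \(P\) is not a candidate. Next, generate \((z,y-z)\) as
\((z_0+t_0v,v)\), with \(z_0,v,t_0\) independent and uniform. Given \(z_0\) and
\(v\), the candidates are fixed up to a shift of the parameter by \(t_0\). Hence
the second term bounds the probability that a different candidate agrees with
\(P\) at \(z\).

\emph{Testing and correction.} The \emph{defect} of \(R:\F^M\to\F^2\) is the
fraction of pairs \((y,v)\) that violate
\begin{equation}\label{eq:difference}
 R(y)=\sum_{i=1}^{D+1}(-1)^{i+1}\binom{D+1}{i}R(y+iv).
\end{equation}
Maps of degree at most \(D\) have defect zero. We use the low-degree test of
Rubinfeld and Sudan~\cite{rs}, applied to both components, in this form: there is
\(\beta\in(0,1)\), depending only on \(D\), such that for every prime \(p>6D\), a
map of defect at most \(\beta\) differs from some map \(P'\) of degree at most
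\(D\) on at most a \(1/(10(D+1))\) fraction of \(\F^M\). In that case, for every
fixed \(y\) and uniform \(v\), the right side of~\eqref{eq:difference} equals
\(P'(y)\) with probability at least \(9/10\). A majority vote therefore evaluates
\(P'\) at any point with any desired constant error.

On input \(e=(y,\psi)\), the decoder picks a uniform \(z\). For each \(a\in\F^2\),
it estimates the defect of \(R_{z,a}\) to within \(\beta/4\) by sampling, and
rejects \(a\) if the estimate exceeds \(\beta/2\). Using majority votes, it then
runs the test of Lemma~\ref{lem:witness} repeatedly on the nearby map \(P'\), and
rejects \(a\) if any run fails. It returns \(\psi(P'(y))\) for the first \(a\) that
is not rejected, and \(\bot\) if there is none. The queries are nonadaptive if
all steps are performed for every \(a\).

Constantly many repetitions ensure the following for every \(z\), with
probability at least \(19/20\): all estimates are accurate, all votes for maps of
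defect at most \(\beta\) are correct, and every \(a\) with \(P'\ne P\) is rejected.
This proves (a).

For (b), choose \(p\) so that the bound in~\eqref{eq:line} is at most
\(\beta/(80(D+2))\). By Markov's inequality, with probability at least \(19/20\)
over \(z\), the map \(R_{z,P(z)}\) differs from \(P\) on at most a
\(\beta/(4(D+2))\) fraction of the points. Its defect is then at most \(\beta/4\).
Its nearby map is \(P\), since distinct maps of degree at most \(D\) differ on
more than \(5/6\) of the points. Thus, with probability at least \(9/10\), the
event of the previous paragraph holds and \(a=P(z)\) is not rejected.
\end{proof}

\paragraph{The explicit functions.}
Fix \(k\ge1\) and a finite set \(X\), and let \(\Sigma=\{0,\ldots,k\}^X\).
A word in \(\Sigma^V\) is then an assignment on the ground set \(V\times X\).
A \emph{hiding family} over \(\Omega\) consists of a constant \(c\in(0,1)\) and, for
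every sufficiently large \(r\), of functions \(g:\Sigma^r\to[0,1]\) and
\(h_\omega:\Sigma^r\to[0,1]\), \(\omega\in\Omega^r\), such that each \(h_\omega\) is
\(k\)-submodular and, for uniform \(\omega\),
\begin{equation}\label{eq:hiding}
 \Prob_\omega[h_\omega(\z)\ne g(\z)]\le e^{-cr}\qquad(\z\in\Sigma^r).
\end{equation}
Given \(\sigma\in\Omega^V\) and \(\x\in\Sigma^V\), draw \(e_1,\ldots,e_r\in V\)
independently and uniformly, and put
\begin{equation}\label{eq:sample}
 \omega=(\sigma_{e_a})_{a=1}^r,\qquad \z=(\x_{e_a})_{a=1}^r,\qquad
 h^\sigma(\x)=\E\,h_\omega(\z),\qquad g^*(\x)=\E\,g(\z).
\end{equation}
The map \(\x\mapsto\z\) commutes with \(\sqcap\) and \(\sqcup\), even if positions
repeat. Hence \(h^\sigma\) is \(k\)-submodular, and it is monotone if every
\(h_\omega\) is. The next lemma imitates \(h^\sigma\) without knowing \(\sigma\).

\begin{lemma}\label{lem:transfer}
Fix a hiding family and \(\eta,\gamma\in(0,1)\). For every sufficiently large \(r\)
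there are a constant \(d\) and an algorithm that, in time \(2^{O(n^\gamma)}\),
constructs from \(\varphi\) a set \(V\), with \(|V|\to\infty\) as \(n\to\infty\), and a
nonnegative function \(f\) of degree \(d\) on \(\Sigma^V\). If \(\varphi\) is unique,
there is \(\sigma\in\Omega^V\) such that:
\begin{enumerate}
\item[\textup{(a)}] \(f\) is \(k\)-submodular, it is monotone if every \(h_\omega\)
 is, and \(|f-h^\sigma|\le\eta\) everywhere;
\item[\textup{(b)}] from any \(\x\) with \(f(\x)>g^*(\x)+2\eta\), the satisfying
 assignment of \(\varphi\) can be computed in time \(2^{O(n^\gamma)}\).
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:decoder} with \(\delta=c/(2|\Omega|)\). The resulting
\(Q\) does not depend on \(r\). Call \(\x\) \emph{correlated} if
\(\agr_\sigma(\x)\ge1/|\Omega|+\delta\).

\emph{The estimator.} Draw \(e_1,\ldots,e_r\) as in~\eqref{eq:sample}. Run the
decoder \(r\) times on each \(e_a\), with independent seeds. Let
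\(\hat\omega_a\) be the symbol of \(\Omega\) returned by more than half of these
runs, or \(\bot\) if there is none. Let \(T(\x)\) be \(h_{\hat\omega}(\z)\) if
\(\hat\omega\in\Omega^r\), and \(g(\z)\) otherwise, rounded to a rational number
in \([0,1]\) with error at most \(2^{-r}\). These finitely many rounded values are
constants built into the algorithm. The estimator reads a list
\(u_1,\ldots,u_d\) of elements of \(V\times X\), possibly with repetitions, where
\[
 d=|X|(r+r^2Q).
\]
The list depends on the random choices but not on \(\x\).

Suppose that \(\varphi\) is unique, and put \(\err(\x)=T(\x)-h_\omega(\z)\).
We claim that, for \(r\ge14\), every \(\x\), and all \(i,j\in[d]\),
\begin{equation}\label{eq:conditional}
 \E\bigl[\,|\err(\x)|\;\big|\;u_i,u_j\bigr]
 \le2^{-r}+re^{-r/8}+|\Omega|e^{-cr/4}.
\end{equation}
Each of \(u_i,u_j\) is determined by one sampled position and at most one seed.
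It suffices to prove the bound after fixing these positions and seeds.

For each \(a\), at least \(r-2\) runs on \(e_a\) still have independent uniform
seeds, and Lemma~\ref{lem:decoder} applies whatever \(e_a\) is. Call a run
\emph{bad} if its output is outside \(\{\sigma_{e_a},\bot\}\), or if \(\x\) is
correlated and the output is \(\bot\). If at least \(r/2\) runs on \(e_a\) are bad,
the number of bad runs with unfixed seeds exceeds its mean by at least
\(0.4r-2\ge r/4\). By Hoeffding's inequality and a union bound, this happens for
some \(a\) with probability at most \(re^{-r/8}\). Outside this event,
\(\hat\omega=\omega\) if \(\x\) is correlated, which proves~\eqref{eq:conditional}
in that case.

If \(\x\) is not correlated, then outside the same event
\(\hat\omega_a\in\{\omega_a,\bot\}\) for every \(a\). Before rounding, \(T(\x)\) is
therefore either \(h_\omega(\z)\) or \(g(\z)\). It remains to show that, with at
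most two sampled positions fixed,
\begin{equation}\label{eq:change}
 \Prob[h_\omega(\z)\ne g(\z)]\le|\Omega|e^{-cr/4}.
\end{equation}
Compare the law of \((\omega,\z)\) with a reference law in which \(\z\) has the same
distribution and \(\omega\) is uniform and independent of \(\z\). Both are product
laws over \(a\in[r]\), so the second moment of the likelihood ratio under the
reference law is a product. A fixed position contributes \(|\Omega|\). Let \(\mu\)
be the law of \((\sigma_e,\x_e)\) for uniform \(e\), with second marginal \(\mu_2\).
Every other position contributes
\[
 |\Omega|\sum_{s:\,\mu_2(s)>0}\ \sum_{o\in\Omega}\frac{\mu(o,s)^2}{\mu_2(s)}
 \le|\Omega|\sum_{s\in\Sigma}\max_{o\in\Omega}\mu(o,s)
 =|\Omega|\agr_\sigma(\x)<1+\frac c2.
\]
The second moment is thus at most \(|\Omega|^2e^{cr/2}\). The event
in~\eqref{eq:change} has reference probability at most \(e^{-cr}\)
by~\eqref{eq:hiding}. Cauchy--Schwarz gives~\eqref{eq:change}, and
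with it~\eqref{eq:conditional}.

\emph{The correction.} Let \(\theta\) be a rational number between the right side
of~\eqref{eq:conditional} and twice that value. Define
\begin{equation}\label{eq:explicit}
 C(\x)=4\theta\sum_{i,j=1}^d\Prob[\x_{u_i}\ne0\text{ or }\x_{u_j}\ne0],
 \qquad f(\x)=\E\,T(\x)+C(\x).
\end{equation}
This function is nonnegative and has degree \(d\). Its tables are computed by
enumerating the \(2^{O(n^\gamma)}\) outcomes of the random choices, which does not
require \(\sigma\). We show that
\[
 \Phi:=f-h^\sigma=\E\,\err+C
\]
is monotone and orthant submodular.

Let \(u\) be unused in \(\x\), and give it any label. For fixed random choices,
\(\err\) can change only if \(u_i=u\) for some \(i\). Applying~\eqref{eq:conditional}
to the two assignments involved bounds the absolute change in \(\E\,\err\) by
\(2\theta\sum_i\Prob[u_i=u]\). The terms of \(C\) with \(i=j\) increase by
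\(4\theta\sum_i\Prob[u_i=u]\) in total, and no term of \(C\) decreases. Hence
\(\Phi\) is monotone.

Now let \(u\ne u'\) both be unused, fix a label for each, and consider the mixed
second difference in these two elements. For \(\err\), it vanishes unless the
list contains both \(u\) and \(u'\). Applying~\eqref{eq:conditional} to the four
assignments involved bounds the mixed difference of \(\E\,\err\) by
\[
 4\theta\sum_{i,j}\Prob[u_i=u,\ u_j=u'].
\]
The indicator of ``\(\x_{u_i}\ne0\) or \(\x_{u_j}\ne0\)'' has mixed difference
\(-1\) if \(\{u_i,u_j\}=\{u,u'\}\), and \(0\) otherwise. So the mixed difference of
\(C\) is at most the negative of the last display, and that of \(\Phi\) is
nonpositive. Thus \(\Phi\) is monotone and \(k\)-submodular, and
\(f=h^\sigma+\Phi\) has the structural properties in (a).

Furthermore, \(|\Phi|\le\theta(1+4d^2)\). This is at most \(\eta\) for large \(r\),
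because \(d=O(r^2)\) and \(\theta\) decays exponentially in \(r\). This proves (a).

Finally, if \(\x\) is not correlated, then~\eqref{eq:change} with no position fixed
gives \(h^\sigma(\x)\le g^*(\x)+\theta\), so \(f(\x)\le g^*(\x)+2\eta\). An
assignment as in (b) is therefore correlated. For each \(e\), the majority output
of the decoder over all seeds is \(\sigma_e\). This recovers \(\sigma\), and hence
the satisfying assignment.
\end{proof}

\paragraph{Recovery and the value gap.}
Say that a hiding family has \emph{gap \((\alpha,\varepsilon)\)} if \(|X|=1\),
\(\Omega\subseteq[k]\), and
\begin{equation}\label{eq:gap}
 g\le\alpha+\frac\varepsilon4,\qquad
 h_\omega(\omega)\ge1-\frac\varepsilon4\quad\text{for every }\omega.
\end{equation}
We may always assume \(\alpha+\varepsilon\le1\).

\begin{lemma}\label{lem:recovery}
Assume \textup{(H)}. If a hiding family has gap \((\alpha,\varepsilon)\), then for
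some \(d\) no randomized polynomial-time algorithm is an
\((\alpha+\varepsilon)\)-approximation for nonnegative \(k\)-submodular functions
of degree \(d\). If every \(h_\omega\) is monotone, the same holds for monotone
functions.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:transfer} with \(\eta=\varepsilon/12\) and a small exponent
\(\gamma'\), and suppose that such an algorithm exists for the resulting \(d\).
If \(\varphi\) is unique, then \(\OPT(f)\ge f(\sigma)\ge1-\varepsilon/4-\eta\).
The expected value of the output is at least \(\alpha+2\varepsilon/3\), whereas
\(g^*+2\eta\le\alpha+5\varepsilon/12\). Since \(f\le2\), the output satisfies the
hypothesis of Lemma~\ref{lem:transfer}(b) with probability at least
\(\varepsilon/8\). We then find the satisfying assignment in total time
\(2^{O(n^{\gamma'})}\). On all inputs, we stop at this time bound and check any
assignment found.

The reduction of Valiant and Vazirani~\cite{vv} maps a formula of length \(n\), in
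randomized polynomial time, to a 3CNF formula of length \(O(n^b)\), for an
absolute constant \(b\). Unsatisfiable formulas remain unsatisfiable, and
satisfiable ones become unique with probability \(\Omega(1/n)\). Polynomially many
repetitions thus decide 3SAT in time \(2^{O(n^{b\gamma'})}\). For small enough
\(\gamma'\) this contradicts (H).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Chen~\cite[Section~2]{chen} proves the following for every
\(0<\delta<(k-1)/k\) and every \(r\). There are monotone \(k\)-submodular functions
\(h_\omega\), \(\omega\in[k]^r\), and \(g\), from \(\{0,\ldots,k\}^r\) to \([0,1]\),
such that
\[
 h_\omega(\omega)=1,\qquad g\le\frac{k}{(2k-1)(1-\delta)},\qquad
 \Prob_\omega[h_\omega(\z)\ne g(\z)]\le e^{-2\delta^2r}\quad\text{for every }\z.
\]
For small \(\delta\), this is a hiding family with gap
\((k/(2k-1),\varepsilon)\). Apply Lemma~\ref{lem:recovery}.
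\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may assume \(\rho+\varepsilon\le1\), so \(|G|\ge2\). Scale \(f_0\) so that
\(f_0\le1/2\). Let \(v=\max_{\mathcal P}F\) and \(\eta=\varepsilon v/16\).
Vondr\'ak~\cite[Lemmas~3.1 and~3.2]{vondrak} constructs \(\delta>0\) and a
continuous \(\hat F:[0,1]^X\to\R_{\ge0}\) with three properties. First,
\(|\hat F-F|\le\eta\). Second, \(\hat F(y)=\hat F(\bar y)\) whenever
\(\|y-\bar y\|\le\delta\). Third, for every \(r\), the function
\(\z\mapsto\hat F(r^{-1}\sum_a\z_a)\) on \((\{0,1\}^X)^r\) is submodular, and it is
monotone if \(f_0\) is. Take \(k=1\), \(\Omega=G\), and
\[
 h_\omega(\z)=\hat F\Bigl(\frac1r\sum_{a=1}^r\omega_a(\z_a)\Bigr),\qquad
 g(\z)=\hat F\Bigl(\frac1r\sum_{a=1}^r\bar\z_a\Bigr).
\]
The second argument is both the expectation and the symmetrization of the first.
Hoeffding's inequality gives~\eqref{eq:hiding} for some \(c>0\) and all large \(r\).

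Apply Lemma~\ref{lem:transfer}. For \(\x\in\Sigma^V\), let \(y\) and \(y'\) be the
averages of \(\x_e\) and of \(\sigma_e(\x_e)\) over \(e\in V\). If \(r\) is large,
concentration and the uniform continuity of \(\hat F\) give
\[
 |g^*(\x)-F(\bar y)|\le2\eta,\qquad|h^\sigma(\x)-F(y')|\le2\eta.
\]
In particular, \(g^*(\x)+2\eta\le\rho v+4\eta\) for every feasible \(\x\).
Choose sets \(S_e\in\mathcal F\) whose indicator vectors have average within
\(O(1/|V|)\) of a maximizer of \(F\) over \(\mathcal P\), and put
\(\x_e=\sigma_e^{-1}(\one_{S_e})\). By strong symmetry every slice belongs to
\(\mathcal F\), so \(\x\) is feasible. Its value is at least \(v-4\eta\) for large
\(n\). The output of a \((\rho+\varepsilon)\)-approximation therefore has expected
value at least \(\rho v+12\eta\). As \(f\le2\), it satisfies the hypothesis of
Lemma~\ref{lem:transfer}(b) with probability at least \(4\eta\). This contradicts
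(H) exactly as in Lemma~\ref{lem:recovery}.
\end{proof}

\paragraph{The kernel for three labels.}
We now prove Theorem~\ref{thm:three}. The hidden label of each element will be
\(1\) or \(2\). Label \(3\) is never correct, but its positive marginal allows the
wrong one of the first two labels to have a negative marginal. On \([0,1]\), define
\[
 w(s)=\begin{cases}3\sqrt{1-s}-1,&s\le5/9,\\[2pt]
 \frac94(1-s),&s\ge5/9,\end{cases}
 \qquad \Gamma(s)=\int_0^sw(u)\,du,\qquad
 \Lambda(t)=\int_0^t\max\{1-3u,0\}\,du.
\]
The function \(w\) is continuously differentiable and concave, and it decreases
from \(2\) to \(0\). Substitution on each of its two pieces gives
\begin{equation}\label{eq:w}
 w'(s)\le-\frac32,\qquad w(s)+(1-s)w'(s)\ge0,\qquad w(s)+2(1-s)w'(s)\ge-1.
\end{equation}
On the simplex \(\mathcal S=\{(x,y,t)\in\R_{\ge0}^3:x+y+t\le1\}\), put
\[
 K(x,y,t)=\Lambda(t)+\begin{cases}\Gamma(x+y),&x\le y,\\
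 \Gamma(2y)+(x-y)w(2y),&x\ge y.\end{cases}
\]

\begin{lemma}\label{lem:kernel}
The first partial derivatives of \(K\) are continuous and coordinatewise
nonincreasing on \(\mathcal S\), and the sum of any two distinct ones is
nonnegative. Moreover, \(0\le K\le K(1,0,0)=2\), and
\(\Gamma(s)+\Lambda(t)\le221/189\) whenever \(s+t\le1\).
\end{lemma}
\begin{proof}
We have \(K_t=\max\{1-3t,0\}\) everywhere. The other derivatives are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lcc@{}}
\toprule
 & \(x<y\) & \(x>y\)\\
\midrule
\(K_x\) & \(w(x+y)\) & \(w(2y)\)\\
\(K_y\) & \(w(x+y)\) & \(w(2y)+2(x-y)w'(2y)\)\\
\(K_{xx}\) & \(w'(x+y)\) & \(0\)\\
\(K_{xy}\) & \(w'(x+y)\) & \(2w'(2y)\)\\
\(K_{yy}\) & \(w'(x+y)\) & \(4(x-y)w''(2y)\quad(2y\ne5/9)\)\\
\bottomrule
\end{tabular}
\end{center}
The first derivatives match at \(x=y\) and are continuous, and all second
derivatives are nonpositive. Hence the first derivatives are coordinatewise
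nonincreasing.

Only \(K_y\) can be negative, and only if \(x>y\). In that region put \(s=2y\), so
that \(x-y\le1-s-t\). By~\eqref{eq:w},
\[
 K_x+K_y\ge2w(s)+2(1-s)w'(s)\ge0,\qquad
 K_y\ge w(s)+2(1-s-t)w'(s)\ge-1+3t\ge-K_t.
\]
The bounds \(0\le w\le2\) give \(0\le K\le2(x+y)+t\le2\), and
\(K(1,0,0)=w(0)=2\).

Since \(\Gamma\) is nondecreasing, it remains to maximize
\(\Gamma(1-t)+\Lambda(t)\). This function is concave, and its derivative on
\([0,1/3]\) is \(1-21t/4\). The maximum is therefore attained at \(t=4/21\), and it
equals
\[
 \Gamma(1)+\frac2{21}=\frac{29}{27}+\frac2{21}=\frac{221}{189}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Fix \(0<\delta<1/3\), and let \(\lambda=1-2\delta\) and \(r\ge1/\delta\). For
\(\omega\in\{1,2\}^r\) and \(\z\in\{0,1,2,3\}^r\), let \(x\), \(y\), and \(t\) be the
fractions of indices \(a\) with \(\z_a=\omega_a\), \(\z_a=3-\omega_a\), and
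\(\z_a=3\), respectively. Define
\[
 h_\omega(\z)=\tfrac12K(\lambda x,\lambda y+\delta,\lambda t),\qquad
 g(\z)=\tfrac12\bigl(\Gamma(\lambda(x+y)+\delta)+\Lambda(\lambda t)\bigr).
\]
Both take values in \([0,1]\), and \(g\) does not depend on \(\omega\).

Labeling an unused element moves the argument \(\mathbf p\) of \(K\) by
\(\lambda/r\) along one of the unit vectors \(\mathbf b_1,\mathbf b_2,\mathbf b_3\).
Different labels give different directions. Since the derivatives of \(K\) are
nonincreasing, \(h_\omega\) is orthant submodular. The marginals in two directions
\(i\ne j\) have sum
\[
 \frac12\int_0^{\lambda/r}\bigl(\partial_iK(\mathbf p+s\mathbf b_i)
 +\partial_jK(\mathbf p+s\mathbf b_j)\bigr)\,ds
 \ge\frac12\int_0^{\lambda/r}(\partial_iK+\partial_jK)
 (\mathbf p+s\mathbf b_i+s\mathbf b_j)\,ds\ge0.
\]
The last argument lies in \(\mathcal S\), because its coordinates sum to at most
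\(\delta+\lambda+\lambda/r\le1\). Thus \(h_\omega\) is pairwise monotone, and hence
\(3\)-submodular.

If \(x-y\le\delta\), then \(h_\omega(\z)=g(\z)\). For fixed \(\z\), the quantity
\(r(x-y)\) is a sum of at most \(r\) independent uniform signs. Hoeffding's
inequality gives~\eqref{eq:hiding} with \(c=\delta^2/2\). By Lemma~\ref{lem:kernel},
\(g\le\alpha\), and \(h_\omega(\omega)=K(1-2\delta,\delta,0)/2\to1\) as
\(\delta\to0\). For small \(\delta\) the family therefore has gap
\((\alpha,\varepsilon)\), and Lemma~\ref{lem:recovery} proves the explicit bound.

For the oracle bound, consider an algorithm that makes at most \(N\) queries, and
fix its random choices. When the oracle is \(g\), it produces at most \(N+1\)
assignments, counting its output, and none depends on \(\omega\). Except with
probability \((N+1)e^{-cr}\), the function \(h_\omega\) agrees with \(g\) on all of
them, in which case the algorithm behaves identically on \(h_\omega\). Its expected
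value on a random \(h_\omega\) is thus at most
\(\alpha+\varepsilon/4+(N+1)e^{-cr}\). By~\eqref{eq:gap}, an
\((\alpha+\varepsilon)\)-approximation has expected value at least
\(\alpha+3\varepsilon/4\). Hence \(N+1\ge(\varepsilon/2)e^{cr}\), where \(r\) is the
size of the ground set.
\end{proof}

\paragraph{AI assistance.}
The results and the text of this note were produced by an AI model.

\end{document}
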